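\documentclass[oneside]{amsart}
\usepackage{amssymb,amsmath,amsthm,geometry,parskip,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}
\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\VC}{\mathsf{VC}\text{-}\mathsf{dim}}
\newcommand{\Des}{\mathsf{D}}
\newcommand{\Grid}{\mathsf{G}}
\newcommand{\Word}{\mathsf{W}}
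\DeclareMathOperator{\Stab}{Stab}

\title{Gaps in the VC-Dimension of $k$-fold Unions of Translation-Invariant Set Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 05D05, 03C45. Secondary: 52C35, 68Q32.}
\keywords{VC-dimension, $k$-fold unions, coset ring, Desargues configurations, $1$-based groups}

\begin{document}

\begin{abstract}
The $k$-fold unions of a family of finite VC-dimension have VC-dimension $O(k\log k)$. Deciding when the logarithm is needed is a problem going back to Blumer, Ehrenfeucht, Haussler and Warmuth.

We determine exactly which stable, translation-invariant families on an abelian group have $k$-fold unions and intersections of VC-dimension $O(k)$: they are those built, with bounded complexity, from cosets of finitely many subgroups. For every other such family the growth is $\Omega(k\log\log k)$, and it is $\Omega(k\sqrt{\log k})$ if the family consists of the translates of one set. Both gaps are sharp, and each is caused by an explicit sequence of point-line configurations. We also show that unions of $k$ Hamming balls of radius $t$ have VC-dimension $\Theta_t(k(\log k)^{1-2^{-t}})$. Finally, linear growth characterises $1$-basedness among expansions of abelian groups and among groups of finite Morley rank.
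\end{abstract}

\maketitle

\section{Introduction}

The VC-dimension of a family of sets controls the sample size needed to learn it, and its finiteness is the model-theoretic property NIP. In both subjects complicated families are usually assembled from simple ones, so one needs to know how the dimension grows under Boolean operations.

Recall that a \emph{set system} $(X,\Scal)$ is a set $X$ with a family $\Scal$ of its subsets. The family \emph{shatters} $Y\subseteq X$ if every subset of $Y$ has the form $S\cap Y$ with $S\in\Scal$, and $\VC(\Scal)$ is the supremum of the sizes of finite shattered sets. Write $\Scal^{\cup k}$ for the family of unions of $k$ members of $\Scal$, not necessarily distinct, and $\Scal^c$ for the family of complements. Put
\[
d_k(\Scal)=\VC(\Scal^{\cup k}),\qquad e_k(\Scal)=\max\{d_k(\Scal),d_k(\Scal^c)\}.
\]
Thus $e_k$ accounts for both $k$-fold unions and $k$-fold intersections.

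Eleftheriou, Papadopoulos and Westhead \cite{EPW} showed that $d_2=5$ and $d_3=9$ for lines in the plane. They point out that their method rests on the \emph{unique line property}, and suggest studying other families which have it. We use this term for families in which two points lie in at most one member. We show that, in a broad setting, configurations with this property account for \emph{all} superlinear growth of $e_k$.

A family $\Scal$ is \emph{stable} if, for some $h$, it has no \emph{half-graph of order $h$}, that is, no $x_1,\dots,x_h\in X$ and $S_1,\dots,S_h\in\Scal$ with $x_i\in S_j\Leftrightarrow i\le j$. Lines, circles, algebraic varieties of bounded complexity and Hamming balls of fixed radius all form stable, translation-invariant families. The \emph{coset ring} of an abelian group $G$ is the Boolean algebra generated by the cosets of its subgroups. We say that a family on $G$ is \emph{of coset type} if there are $m\in\N$ and finitely many subgroups such that every member is a Boolean combination of at most $m$ cosets of these subgroups.

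\begin{thmx}\label{thm:A}
Let $\Scal$ be a stable, translation-invariant family on an abelian group.
\begin{enumerate}
\item If $\Scal$ is of coset type, then $e_k(\Scal)=O(k)$.
\item If $\Scal$ is not of coset type, then $e_k(\Scal)=\Omega(k\log\log k)$.
\item If some member of $\Scal$ is outside the coset ring, then $e_k(\Scal)=\Omega(k\sqrt{\log k})$.
\end{enumerate}
The orders of growth in (2) and (3) are both attained.
\end{thmx}

In particular, the translates of a single stable set never have a growth rate strictly between $k$ and $k\sqrt{\log k}$. Stability is needed, as the half-lines in $\Z$ show.

Behind the two gaps are two kinds of configurations with the unique line property: the \emph{grids}, formed by the axis-parallel lines of $[M]^N$, and the generalised \emph{Desargues configurations}. They are defined in Section \ref{sec:terminology}.

\begin{thmx}\label{thm:B}
Let $\Scal$ be a stable, translation-invariant family on an abelian group.
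\begin{enumerate}
\item If some member of $\Scal$ is outside the coset ring, then $\Scal$ or $\Scal^c$ contains every Desargues configuration.
\item If $\Scal$ is not of coset type, then $\Scal$ or $\Scal^c$ contains every grid.
\end{enumerate}
\end{thmx}

Part (1) strengthens Cohen's idempotent theorem, replacing its analytic hypothesis by the exclusion of three finite patterns (Corollary \ref{cor:uniform}).

The sharpness of Theorem \ref{thm:A}(3) comes from the first case of the next result. Let $V$ be the group of finite subsets of $\N$ under symmetric difference, written $+$, so that $|x+y|$ is the Hamming distance.

\begin{thmx}\label{thm:C}
Let $t\ge1$ and let $\mathcal B_t$ be the family of Hamming balls of radius $t$ in $V$. Then
\[
d_k(\mathcal B_t)=\Theta_t\bigl(k(\log k)^{1-2^{-t}}\bigr).
\]
\end{thmx}

When all definable families of a structure are considered together, stability need not be assumed, and the gap widens to almost the whole logarithm.

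\begin{thmx}\label{thm:D}
Let $\mathcal G$ be a group with arbitrary additional first-order structure, which is abelian or has finite Morley rank. Exactly one of the following holds.
\begin{enumerate}
\item $\mathcal G$ is stable and $1$-based, and $d_k(\Scal)=O(k)$ for every definable family $\Scal$.
\item For every $\varepsilon>0$, some definable family $\Scal$ has $d_k(\Scal)\ge k(\log k)^{1-\varepsilon}$ for all large $k$.
\end{enumerate}
There is an abelian $\mathcal G$ satisfying (2) in which every definable family has $d_k=o(k\log k)$.
\end{thmx}

\textbf{Structure of the paper.} Section \ref{sec:history} reviews earlier work, and Section \ref{sec:terminology} fixes terminology. In Section \ref{sec:lower} we prove lower bounds for the two kinds of configurations. Section \ref{sec:upper} gives matching upper bounds and Theorem \ref{thm:C}. Theorems \ref{thm:B} and \ref{thm:A} are proved in Section \ref{sec:classify}, and Theorem \ref{thm:D} in Section \ref{sec:model}. One counting lemma is left to Appendix \ref{app}.

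\section{Some Historical Remarks}\label{sec:history}

The bound $d_k(\Scal)=O(\VC(\Scal)\,k\log k)$ is from \cite{BEHW}. Abstract systems attaining it were found in \cite{EA,Eis}. Csik\'os, Mustafa and Kupavskii \cite{CMK} showed that half-spaces in $\R^d$ attain it for $d\ge4$. They used the following construction, which we also need.

\begin{fact}[\cite{KMP}; see \cite{CMK}]\label{fact:rect}
For every $n\ge2$ there are $(n+3)2^{n-2}$ axis-parallel rectangles in the plane such that every subfamily consists of exactly the rectangles met by some set of $2^{n-1}$ points.
\end{fact}

The problem is closely tied to $\varepsilon$-nets. Hoshen and Samotij \cite{HS} recently obtained the optimal lower bound on $\varepsilon$-nets for lines, from a theorem on almost regular linear hypergraphs whose degree is exponential in their uniformity. Our Lemma \ref{lem:random} is in a similar spirit, but it produces shattered sets and allows large intersections. If $\Scal^{\cup k}$ shatters $Y$, then every $\frac1{2k}$-net of $Y$ has more than $|Y|/2$ points, because its complement is a union of $k$ traces. So all our lower bounds transfer to $\varepsilon$-nets.

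Cohen \cite{Coh} characterised the coset ring as the sets whose indicators are Fourier--Stieltjes transforms, and Green and Sanders \cite{GS} made this quantitative. Stable subsets of finite groups are unions of cosets up to a set of small density \cite{TW,CPT}. Such approximations cannot detect the phenomena studied here, which already occur for very sparse sets. In model theory, the corresponding exact statement is the following.

\begin{fact}[Hrushovski--Pillay \cite{HP}]\label{fact:HP}
A stable group $G$ is $1$-based if and only if every definable subset of every $G^n$ is a Boolean combination of cosets of definable subgroups.
\end{fact}

Linear Zarankiewicz bounds for $1$-based structures are proved in \cite{EP,CS}. Theorem \ref{thm:D} also runs in the opposite direction, recovering $1$-basedness from a combinatorial bound. The stabiliser argument in Proposition \ref{prop:coset} is adapted from \cite{HP}. A semigroup identity of the kind behind Lemma \ref{lem:desargues} was linked to $1$-basedness by Ben Yaacov, Ibarluc\'ia and Tsankov \cite{BIT}.

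\section{Terminology and Notation}\label{sec:terminology}

Logarithms are to base $2$, and $[n]=\{1,\dots,n\}$. A \emph{signed sum} is a sum with coefficients $\pm1$, repetitions allowed. We identify sets with their indicator functions when convenient. The \emph{product} of families $\Scal_1,\dots,\Scal_t$ consists of the sets $S_1\times\dots\times S_t$ with $S_i\in\Scal_i$.

\begin{definition}
A system $(X,\Scal)$ \emph{contains} a finite system $(P,\Lcal)$ if there is a map $\iota:P\to X$ such that every member of $\Lcal$ equals $\iota^{-1}(S)$ for some $S\in\Scal$.
\end{definition}

In that case $d_k(\Lcal)\le d_k(\Scal)$ for all $k$. If $\Lcal$ separates points, then $\iota$ is injective, and it is a shatter isomorphism onto a subsystem in the sense of \cite{EPW}.

\begin{definition}
Let $M,N,R\ge2$ and $2\le a<m$.
\begin{enumerate}
\item The \emph{grid} $\Grid(M,N)$ has point set $[M]^N$. Its lines are obtained by fixing all coordinates but one.
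\item The \emph{Desargues configuration} $\Des(m,a)$ has the $(a-1)$-subsets of $[m]$ as points. Each $a$-subset $E$ gives a line, consisting of the points contained in $E$.
\item The system $\Word(R,a)$ has a line for each word in $[R]^a$. The points of this line are the $a$ words obtained by replacing one letter with $*$.
\end{enumerate}
\end{definition}

The classical configuration of Desargues is $\Des(5,3)$.

\begin{remark}\label{rem:contain}
Regard a word as the set of its (position, letter) pairs. This shows that $\Des(aR,a)$ contains $\Word(R,a)$. Taking complements of these sets in $[N]\times[M]$ shows that $\Des(MN,MN-N+1)$ contains $\Grid(M,N)$.

A disjoint union of $q$ copies of a Desargues configuration is contained in a larger one: add a new element to all sets of the $j$-th copy, a different one for each $j$. The same holds for grids, using one extra coordinate and a larger alphabet.
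\end{remark}

All our upper bounds come from counting sums in place of unions.

\begin{lemma}\label{lem:count}
Let $\Scal^{\cup k}$ shatter an $n$-element set $Y$. For $0\le w\le t$, let $u_w,v_w$ be positive integers and let $\mathcal P_w$ be a set of at most $2^{v_w}n$ functions on $Y$. Suppose that every sum of $k$ members of $\Scal$ agrees on $Y$ with a signed sum having at most $u_w$ terms from $\mathcal P_w$, for each $w$, and no other terms. Then $n=O_t(\max_w u_wv_w)$.
\end{lemma}

\begin{proof}
Let $u=\max_w u_wv_w$. A union is the support of the corresponding sum, so
\[
2^n\le\prod_{w=0}^t\binom{2^{v_w+1}n+u_w}{u_w}\le\bigl(4e(1+n/u)\bigr)^{(t+1)u},
\]
since $(e(1+n/x))^x$ increases with $x$. This bounds $n/u$ in terms of $t$.
\end{proof}

\begin{corollary}\label{cor:linear}
Suppose that every member of $\Scal$ is a Boolean combination of at most $m$ classes of $r$ fixed equivalence relations. Then $e_k(\Scal)=O_{m,r}(k)$.
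\end{corollary}

\begin{proof}
Every member of $\Scal\cup\Scal^c$ is a signed sum of at most $4^m$ classes of the $2^r$ intersections of the given relations. At most $2^rn$ such classes meet a given $n$-element set. Apply Lemma \ref{lem:count} with $t=0$.
\end{proof}

\section{The VC-dimension of Grids and Desargues Configurations}\label{sec:lower}

We use the Sauer--Shelah lemma in the following form: a family of at least $2^{\alpha n}$ subsets of an $n$-element set has VC-dimension $\Omega_\alpha(n)$.

\begin{lemma}\label{lem:random}
Let $\Lcal$ be a non-empty family of $L$-element subsets of an $n$-element set, where $L\ge8$ and $n\ge4BL$. Suppose that for every $\sigma\in\Lcal$ and a uniformly random $\tau\in\Lcal$,
\[
\mathbb E\,2^{|\sigma\cap\tau|}\le1+BL^2/n.
\]
Then $d_{k_0}(\Lcal)=\Omega_B(Lk_0)$, where $k_0=\lfloor n/(4BL)\rfloor$.
\end{lemma}

\begin{proof}
Let $Z$ be the union of independent uniform members $\tau_1,\dots,\tau_{k_0}$ of $\Lcal$. If $\sigma\subseteq Z$, then $\sum_i|\sigma\cap\tau_i|\ge L$. Hence
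\[
\mathbb P(\sigma\subseteq Z)\le2^{-L}(1+BL^2/n)^{k_0}\le2^{-L}e^{L/4}\le2^{-L/2}.
\]
Call a set \emph{thin} if it includes at most a $2^{1-L/2}$ fraction of the members of $\Lcal$. By Markov's inequality, $Z$ is thin with probability at least $1/2$. It equals a given thin set with probability at most $2^{(1-L/2)k_0}$, since every $\tau_i$ must lie in that set. Therefore
\[
|\Lcal^{\cup k_0}|\ge2^{(L/2-1)k_0-1}\ge2^{Lk_0/4}\ge2^{n/(32B)},
\]
and the Sauer--Shelah lemma applies.
\end{proof}

For any $k\ge k_0$, the disjoint union of $\lfloor k/k_0\rfloor$ copies of $\Lcal$ then has $d_k=\Omega_B(Lk)$, as the copies can be shattered independently.

\begin{proposition}\label{prop:grid}
If $\Scal$ contains every grid, then $d_k(\Scal)=\Omega(k\log\log k)$.
\end{proposition}

\begin{proof}
For large $k$, take $M=\lfloor\frac12\log\log k\rfloor$ and $N=2^M$, so that $n=M^N\le k$. The grid $\Grid(M,N)$ has $Nn/M$ lines, each meeting at most $MN$ others. So
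\[
\mathbb E\,2^{|\sigma\cap\tau|}\le1+\frac{M^2}n+\frac{2^MM}{Nn}\le1+\frac{2M^2}n.
\]
Apply Lemma \ref{lem:random} with $L=M$ and $B=2$, and take disjoint copies using Remark \ref{rem:contain}.
\end{proof}

For products of Desargues configurations, the factors have to be chosen on different scales.

\begin{proposition}\label{prop:product}
Let $t\ge1$. If $\Scal$ contains every product of $t$ Desargues configurations, then $d_k(\Scal)=\Omega_t(k(\log k)^{1-2^{-t}})$.
\end{proposition}

\begin{proof}
For large $k$ and $i\in[t]$, put
\[
b=\bigl\lfloor(\tfrac1t\log k)^{2^{-t}}\bigr\rfloor,\qquad a_i=b^{2^{t-i}},\qquad R_i=2^{a_1\cdots a_i}.
\]
Let $\Lcal$ be the product of the systems $\Word(R_i,a_i)$. Its members have size $L=a_1\cdots a_t=b^{2^t-1}$, and it has $n=LQ$ points, where $Q=\prod_iR_i^{a_i-1}$. Since $a_i\log R_i=b^{2^t}$ for each $i$, we have $Q\le k$. Also $L,Q\to\infty$ with $k$.

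For $I\subseteq[t]$ write $a_I=\prod_{i\in I}a_i$ and $R_I=\prod_{i\in I}R_i$. Then $2^{a_I}\le2R_I$. This is clear for empty $I$, and otherwise $2^{a_I}\le R_{\max I}$.

A random line of $\Word(R,a)$ equals a given line with probability $R^{-a}$. It meets that line in exactly one point with probability at most $aR^{1-a}$, and in all other cases it misses the line. Suppose that $\sigma,\tau\in\Lcal$ intersect, and let $I$ be the set of factors in which they are equal. Then $|\sigma\cap\tau|=a_I$. For fixed $\sigma$ and $I$, this event has probability at most
\[
\prod_{i\in I}R_i^{-a_i}\prod_{i\notin I}a_iR_i^{1-a_i}\le\frac{L}{QR_I}=\frac{L^2}{nR_I}.
\]
Summing over $I$, we see that Lemma \ref{lem:random} applies with $B=2^{t+1}$, and $k_0\le Q\le k$. By Remark \ref{rem:contain}, applied in the first factor, $\Scal$ contains any number of disjoint copies of $\Lcal$. Hence $d_k(\Scal)=\Omega_t(Lk)$, as required.
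\end{proof}

\section{The VC-dimension of Axis-Parallel Lines and Hamming Balls}\label{sec:upper}

We now show that both propositions of the previous section are sharp.

\begin{proposition}\label{prop:axis}
The family $\mathcal A$ of axis-parallel lines in $\bigoplus_\N\Z$ has $e_k(\mathcal A)=\Theta(k\log\log k)$.
\end{proposition}

\begin{proof}
The lower bound is Proposition \ref{prop:grid}. An intersection of lines is a line or has at most one point, so $d_k(\mathcal A^c)\le2$. Suppose that $\mathcal A^{\cup k}$ shatters an $n$-element set $Y$, and let $z$ be uniform in $Y$. The chain rule for entropy gives
\[
\frac1n\sum_{\ell\in\mathcal A,\ \ell\cap Y\ne\emptyset}|\ell\cap Y|\log|\ell\cap Y|=\sum_iH(z_i\mid z_j,\,j\ne i)\le\sum_iH(z_i\mid z_j,\,j<i)=\log n.
\]
So at most $n\log n$ lines contain two or more points of $Y$, and $\mathcal A$ has $O(n\log n)$ traces on $Y$. By Lemma \ref{lem:count}, $n=O(k\log\log n)$, and hence $n=O(k\log\log k)$.
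\end{proof}

For Hamming balls we prove a more general bound, which is used again in Section \ref{sec:model}. For $I\subseteq[r]$, identify $V^I$ with the group of finite subsets of $I\times\N$, and write $x_I$ for the projection of $x\in V^r$.

\begin{definition}
A \emph{polysphere} in $V^r$ is a set
\[
\Sigma(c,s)=\{x\in V^r:|x_i+c_i|=s_i\text{ for all }i\in I\},
\]
where $I\subseteq[r]$, $c\in V^I$ and the $s_i$ are non-negative integers. Its \emph{weight} is $\sum_is_i$.
\end{definition}

Fix $t\ge1$. A centre $c\in V^I$ is \emph{$a$-rich} for $Z\subseteq V^I$ if there are $z_1,\dots,z_a\in Z$ such that the sets $c+z_j$ are non-empty, pairwise disjoint and of size at most $t$.

\begin{lemma}\label{lem:rich}
If $n\ge4$, $|Z|\le n$ and $a\ge4t$, then the number of $a$-rich centres for $Z$ is at most $n\,2^{O_t((\log n)/a+\log\log n)}$.
\end{lemma}

The proof is in Appendix \ref{app}. A polysphere whose centre is not rich can be traded for lighter ones.

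\begin{lemma}\label{lem:trade}
Let $Y\subseteq V^r$ and let $\Sigma(c,s)$ have weight $w\in[t]$. Suppose that $c$ is not $a$-rich for the projection $Y_I$. Then $\Sigma(c,s)$ agrees on $Y$ with a signed sum of polyspheres of smaller weight, of which $O_t(a^j)$ have weight $w-j$.
\end{lemma}

\begin{proof}
For $K\in V^I$, let $F(c,s,K)$ be the indicator of $\{x\in\Sigma(c,s):K\subseteq x_I+c\}$. Write $s-K$ for $(s_i-|K_i|)_{i\in I}$, and let $F=0$ if some radius is negative. A point $x$ belongs to this set exactly when $x\in\Sigma(c+K,s-K)$ and $x_I+c+K$ is disjoint from $K$. By inclusion-exclusion,
\[
F(c,s,K)=\sum_{K'\subseteq K}(-1)^{|K'|}F(c+K,s-K,K').
\]
Since $F(c,s,\emptyset)$ is a polysphere, induction on the weight shows that $F(c,s,K)$ is a signed sum of $O_t(1)$ polyspheres of weight at most $w-|K|$.

Among the non-empty sets $y_I+c$ of size at most $t$, with $y\in Y$, choose a maximal pairwise disjoint collection. Its union $W$ has at most $ta$ elements and meets all these sets. So, on $Y$,
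\[
\one_{\Sigma(c,s)}=\sum_{K\subseteq W,\ 1\le|K|\le w}(-1)^{|K|+1}F(c,s,K).
\]
Polyspheres of weight $w-j$ arise only from the $O_t(a^j)$ terms with $|K|\le j$.
\end{proof}

\begin{proposition}\label{prop:upper}
Suppose that every member of $\Scal$ is a signed sum of at most $m$ polyspheres in $V^r$ of weight at most $t$. Then $d_k(\Scal)=O_{m,r,t}(k(\log k)^{1-2^{-t}})$.
\end{proposition}

\begin{proof}
Let $\Scal^{\cup k}$ shatter a set $Y$ of size $n\ge4$. Put $\lambda=\log n$ and $a_w=4t\lceil\lambda^{2^{-w}}\rceil$. For $w\ge1$, let $\mathcal P_w$ consist of the polyspheres of weight $w$ whose centre is $a_w$-rich for the relevant projection of $Y$. Let $\mathcal P_0$ consist of those of weight $0$ which meet $Y$. By Lemma \ref{lem:rich}, and trivially for $w=0$,
\[
|\mathcal P_w|\le2^{v_w}n,\qquad\text{where }v_w=O(\lambda^{1-2^{-w}}).
\]
Write a sum of $k$ members of $\Scal$ as a signed sum of at most $mk$ polyspheres. For $w=t,t-1,\dots,1$ in turn, apply Lemma \ref{lem:trade} to each term of weight $w$ outside $\mathcal P_w$. Finally, discard the terms of weight $0$ which miss $Y$. By downward induction on $w$, the number of terms of weight $w$ that ever appear is at most
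\[
u_w=O\bigl(k\lambda^{2^{-w}-2^{-t}}\bigr).
\]
Indeed, the terms of weight $w$ create $O(u_wa_w^j)$ terms of weight $w-j$, and $(j+1)2^{-w}\le2^{-(w-j)}$.

Now $u_wv_w=O(k\lambda^{1-2^{-t}})$ for every $w$. Lemma \ref{lem:count} gives $n=O(k(\log n)^{1-2^{-t}})$, which implies the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:C}]
A ball of radius $t$ is a sum of $t+1$ spheres, so Proposition \ref{prop:upper} gives the upper bound. For the lower bound, place $t$ Desargues configurations on disjoint subsets of $\N$. If $P_i$ is a point and $E_i$ a line of the $i$-th one, then $|P_i+E_i|\ge1$, with equality exactly when $P_i\subseteq E_i$. Thus $\bigcup_iP_i$ lies in the ball of radius $t$ about $\bigcup_iE_i$ exactly when $P_i\subseteq E_i$ for all $i$. Proposition \ref{prop:product} now applies.
\end{proof}

\section{Classifying Stable Translation-Invariant Systems}\label{sec:classify}

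In this section $\Scal$ is a stable, translation-invariant family on an abelian group $G$. Let $\overline\Scal$ be its closure in the product space $\{0,1\}^G$. This is a compact, translation-invariant set. It has the same traces as $\Scal$ on finite sets, so it is stable and contains the same finite systems. We use the following standard consequences of stability; see \cite[Chapter 1, \S\S2--3]{Pil} and \cite[\S6.7]{Hod}.

\begin{fact}\label{fact:stable}\leavevmode
\begin{enumerate}
\item Given indexed families $f_u\in\overline\Scal$ and $x_v\in G$, and ultrafilters on the two index sets, the two iterated limits of $f_u(x_v)$ agree.
\item Some finite Cantor--Bendixson derivative of $\overline\Scal$ is empty.
\item There is a bound on the depth of complete binary trees, with internal nodes labelled by members of $\overline\Scal$, in which the values prescribed along each branch are all taken at a single $x\in G$.
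\item Every member of $\overline\Scal$ is a Boolean combination of finitely many members of $\Scal$.
\end{enumerate}
\end{fact}

Let $\rho(f)$ be the Cantor--Bendixson rank of $f\in\overline\Scal$. It is bounded and translation-invariant, and an accumulation point of points of rank $j$ has rank greater than $j$. Put $\Stab(f)=\{g\in G:f(\cdot+g)=f\}$. By Fact \ref{fact:stable}(4), this subgroup is definable in the two-sorted structure $(G,\Scal;+,\in)$.

For an ultrafilter $p$ on $G$, let $-p$ be its image under negation. For bounded $f:G\to\Z$ define
\[
(T_pf)(x)=\lim_{g\to p}f(x+g),\qquad U_p=T_pT_{-p}.
\]
These operators preserve $\overline\Scal$ and commute with translations. By Fact \ref{fact:stable}(1), they commute with each other on $\overline\Scal$.

\begin{remark}\label{rem:realise}
Given ultrafilters $p_1,\dots,p_m$ and finitely many $f\in\overline\Scal$, there are $g_1,\dots,g_m\in G$ such that, for all these $f$ and all disjoint $I,J\subseteq[m]$,
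\[
f\Bigl(\sum_{i\in I}g_i-\sum_{j\in J}g_j\Bigr)=\Bigl(\prod_{i\in I}T_{p_i}\prod_{j\in J}T_{-p_j}f\Bigr)(0).
\]
Indeed, the right side is the iterated limit of the left side as $g_i\to p_i$. This is a limit along one ultrafilter on $G^m$, so the finitely many equalities hold simultaneously for some tuple.
\end{remark}

\begin{lemma}\label{lem:rank}
Let $f\in\overline\Scal$ and let $p$ be an ultrafilter on $G$. If $p$ contains a coset $c+\Stab(f)$, then $T_pf=f(\cdot+c)$ and $U_pf=f$. Otherwise $\rho(U_pf)>\rho(f)$.
\end{lemma}

\begin{proof}
The first assertion is immediate, since translates of $f$ have the same stabiliser. Suppose that $p$ contains no coset of $\Stab(f)$. These cosets are the fibres of $g\mapsto f(\cdot+g)$, so every neighbourhood of $T_pf$ contains infinitely many translates of $f$. Hence $\rho(T_pf)>\rho(f)$, and likewise $\rho(T_{-p}f)>\rho(f)$. The two cases together show that $T_p$ never lowers the rank. So $\rho(U_pf)\ge\rho(T_{-p}f)>\rho(f)$.
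\end{proof}

\subsection*{Desargues configurations and the coset ring}

\begin{lemma}\label{lem:desargues}
Suppose that, for some $f\in\overline\Scal$, an ultrafilter $p$ contains no coset of $\Stab(T_pf)$. Then $\Scal$ or $\Scal^c$ contains every Desargues configuration.
\end{lemma}

\begin{proof}
Consider the functions $U_p^sT_pf$ for $s\ge0$. By Lemma \ref{lem:rank}, the first two differ, and the rank rises whenever two consecutive ones differ. So the sequence is eventually constant. Choose $x\in G$ at which the values $\eta_s=(U_p^sT_pf)(x)$ are not all equal, and let $s$ be the last index with $\eta_s\ne\eta_{s+1}$. The function $y=(U_p^sf)(\cdot+x)$ lies in $\overline\Scal$, and for $j\ge0$ we have
\[
(T_p^{j+1}T_{-p}^jy)(0)=\eta_s\iff j=0.
\]
Given $m$ and $a$, apply Remark \ref{rem:realise} to $y$ with $p_1=\dots=p_m=p$, and write $g_E=\sum_{i\in E}g_i$. If $|E|=a$ and $|P|=a-1$, then $|E\setminus P|=|P\setminus E|+1$. Hence
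\[
y(g_E-g_P)=\eta_s\iff P\subseteq E.
\]
So the map $P\mapsto-g_P$ and the translates $y(\cdot+g_E)$ show that $\Des(m,a)$ is contained in $\Scal$ if $\eta_s=1$, and in $\Scal^c$ if $\eta_s=0$.
\end{proof}

\begin{example}
Let $A\subseteq G$ be infinite, with $|A\cap(A+g)|$ bounded for $g\ne0$. A strictly convex plane curve is such a set. The translates of $A$ form a stable family. For a non-principal ultrafilter $p\ni A$ we have $T_p\one_A=\one_{\{0\}}$ and $U_pT_p\one_A=0$. The proof above applies with $x=0$, $s=0$ and $\eta_0=1$. Thus the translates of $A$ have $d_k=\Omega(k\sqrt{\log k})$.
\end{example}

\begin{proposition}\label{prop:coset}
Suppose that neither $\Scal$ nor $\Scal^c$ contains every Desargues configuration. Then every member of $\overline\Scal$ lies in the Boolean algebra $\mathfrak B$ generated by the cosets of the definable groups $\Stab(y)$, $y\in\overline\Scal$.
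\end{proposition}

\begin{proof}
Let $f=\one_A\in\overline\Scal$. By Stone duality, it suffices to show that ultrafilters $p,q$ on $G$ which agree on $\mathfrak B$ also agree on $A$.

By Lemma \ref{lem:desargues}, $p$ contains a coset of $\Stab(T_pf)$, and so $q$ contains the same coset. Likewise $q$, and therefore $p$, contains a coset of $\Stab(T_qf)$. Lemma \ref{lem:rank} gives
\[
T_qT_{-p}(T_pf)=T_pf\qquad\text{and}\qquad T_pT_{-p}(T_qf)=T_qf.
\]
The left sides are equal because the operators commute. So $(T_pf)(0)=(T_qf)(0)$, which says that $A\in p$ if and only if $A\in q$.
\end{proof}

This proves Theorem \ref{thm:B}(1). It has the following uniform version.

\begin{corollary}\label{cor:uniform}
For every $h\ge2$ there is $m$ with the following property. Let $A$ be a subset of an abelian group. Suppose that its translates have no half-graph of order $h$, and that neither they nor their complements contain $\Des(2h,h)$. Then $A$ is a Boolean combination of at most $m$ cosets.
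\end{corollary}

\begin{proof}
Otherwise take a non-principal ultraproduct of counterexamples for $m=1,2,\dots$. It satisfies the same hypotheses, so by Proposition \ref{prop:coset} its distinguished set is a Boolean combination of cosets of definable subgroups. This contradicts \L o\'s's theorem.
\end{proof}

\begin{remark}
The Fourier--Stieltjes norm of $\one_A$ bounds the factorisation norm $\gamma_2$ of every finite submatrix of $(\one_A(x-y))_{x,y}$. The norm $\gamma_2$ is unbounded on half-graphs \cite{KP} and on the configurations $\Des(2h,h)$ \cite[Theorem 1.4]{Tom}, and complementation changes it by at most $1$. So Corollary \ref{cor:uniform} implies Cohen's theorem for subsets of discrete groups, in the uniform form of \cite{GS} but without an explicit bound.
\end{remark}

\subsection*{Grids and families of coset type}

We need a version of the Baldwin--Saxl chain condition.

\begin{lemma}\label{lem:chain}
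There is a bound on the length of chains $G=J_0\supsetneq J_1\supsetneq\cdots$ with $J_i=J_{i-1}\cap\Stab(f_i)$ and $f_i\in\overline\Scal$. In particular, any intersection of stabilisers of members of $\overline\Scal$ equals a finite sub-intersection.
\end{lemma}

\begin{proof}
The function $f_i$ is non-constant on some coset of $J_{i-1}$. So on \emph{each} coset of $J_{i-1}$ some translate of $f_i$ takes both values, and it takes each of them on a whole coset of $J_i$. Repeating this for $i=1,2,\dots$ builds a tree as in Fact \ref{fact:stable}(3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:B}(2)]
Assume that neither $\Scal$ nor $\Scal^c$ contains every grid. We show that $\Scal$ is of coset type.

Replace $(G,\Scal;+,\in)$ by an $\aleph_0$-saturated elementary extension, which preserves all our assumptions. It suffices to find there finitely many definable subgroups whose cosets generate a Boolean algebra containing $\Scal$. Saturation then bounds the number of cosets needed for each member, and the resulting first-order statement descends to the original structure.

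Let $\Rcal$ be the group of integer combinations of cosets of subgroups of $G$. Every grid is contained in a Desargues configuration, so $\overline\Scal\subseteq\Rcal$ by Proposition \ref{prop:coset}.

Write $K\lesssim H$ if $K\cap H$ has finite index in $K$. This induces a partial order $\le$ on the commensurability classes of subgroups. For a class $\kappa$, let $\Rcal_\kappa$ be spanned by the cosets of members of $\kappa$, and fix $K\in\kappa$. By Neumann's lemma \cite{Neu}, no group is covered by finitely many cosets of subgroups of infinite index. So some ultrafilter $p_\kappa$ contains every finite-index subgroup of $K$, and no coset of any $H$ with $K\not\lesssim H$. On $\Rcal$, both $T_{p_\kappa}$ and $T_{-p_\kappa}$ act as the linear map $E_\kappa$ given by
\[
E_\kappa\one_{c+H}=\begin{cases}\one_{c+H}&\text{if }K\lesssim H,\\0&\text{otherwise.}\end{cases}
\]
Hence so does $U_{p_\kappa}$. By Lemma \ref{lem:rank}, every $f\in\overline\Scal$ satisfies
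\begin{equation}\label{eq:E}
E_\kappa f=f\quad\text{or}\quad\rho(E_\kappa f)>\rho(f).
\end{equation}

The sum $\Rcal=\sum_\kappa\Rcal_\kappa$ is direct: given a non-trivial relation, apply $E_\kappa$ for a maximal class $\kappa$ involved in it. Write $f=\sum_\kappa f_\kappa$ accordingly, and say that $\kappa$ \emph{occurs} in $f$ if $f_\kappa\ne0$. Then $E_\kappa f=\sum_{\mu\ge\kappa}f_\mu$. Translations preserve each summand, so $\Stab(f)=\bigcap_\kappa\Stab(f_\kappa)$. A non-zero $f_\kappa$ is a finite combination of cosets of a single member of $\kappa$, so $\Stab(f_\kappa)\in\kappa$.

Let $\mathcal K$ be the set of classes occurring in members of $\overline\Scal$. For $\kappa\in\mathcal K$, choose $f^\kappa\in\overline\Scal$ of largest rank in which $\kappa$ occurs, and call this rank $\sigma(\kappa)$.

\textit{Claim 1.} Every class $\mu\ne\kappa$ occurring in $f^\kappa$ satisfies $\mu>\kappa$ and $\sigma(\mu)>\sigma(\kappa)$. In particular, $\Stab(f^\kappa)\in\kappa$.

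\textit{Proof of Claim 1.} The class $\kappa$ occurs in $E_\kappa f^\kappa$, so \eqref{eq:E} and maximality give $E_\kappa f^\kappa=f^\kappa$. Thus $\mu>\kappa$. Now $\mu$ occurs in $E_\mu f^\kappa$ and $\kappa$ does not. By \eqref{eq:E}, $\sigma(\mu)\ge\rho(E_\mu f^\kappa)>\sigma(\kappa)$.\hfill$\blacksquare_{\textit{Claim }1}$

\textit{Claim 2.} The set $\mathcal K$ is finite.

\textit{Proof of Claim 2.} Suppose not. Let $s$ be the largest value that $\sigma$ takes infinitely often, and let $\Lambda$ be the finite set of classes with $\sigma>s$. Choose distinct classes $\kappa_1,\kappa_2,\dots$ with $\sigma(\kappa_i)=s$, all lying below exactly the same members of $\Lambda$. By Claim 1 and Lemma \ref{lem:chain}, chains in $\mathcal K$ have bounded length. By Ramsey's theorem, we may therefore assume that the $\kappa_i$ are pairwise incomparable.

Let $y_i$ be a translate of $f^{\kappa_i}$ whose $\kappa_i$-component is non-zero at $0$, and let $y_i'$ be $y_i$ with that component removed. The classes occurring in $y_i'$ belong to $\Lambda$ and lie above $\kappa_i$, hence above every $\kappa_j$. Therefore
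\[
E_{\kappa_i}y_i=y_i,\qquad E_{\kappa_j}y_i=y_i'\ \text{ for }j\ne i,\qquad E_{\kappa_j}y_i'=y_i'\ \text{ for all }j.
\]
Also $y_i'(0)\ne y_i(0)$. Passing to a subsequence, assume that $y_i(0)=\eta$ for all $i$.

Given $M$ and $N$, apply Remark \ref{rem:realise} to $y_1,\dots,y_N$ and $M$ copies of each of $p_{\kappa_1},\dots,p_{\kappa_N}$. This gives elements $g_{j,b}$ for $j\in[N]$ and $b\in[M]$. For $x\in[M]^N$ put $g_x=\sum_jg_{j,x_j}$. Then
\[
y_i(g_x-g_{x'})=\Bigl(\prod_{j:\,x_j\ne x'_j}E_{\kappa_j}y_i\Bigr)(0),
\]
which equals $\eta$ exactly when $x$ and $x'$ agree outside coordinate $i$. So $\Scal$ (if $\eta=1$) or $\Scal^c$ (if $\eta=0$) contains every grid, a contradiction.\hfill$\blacksquare_{\textit{Claim }2}$

For $\kappa\in\mathcal K$, let $H_\kappa=\bigcap_{f\in\overline\Scal}\Stab(E_\kappa f)$. By Lemma \ref{lem:chain} this is a finite intersection, so it is definable. Each group in the intersection has class at least $\kappa$, and one of them is $\Stab(f^\kappa)\in\kappa$. Hence $H_\kappa\in\kappa$.

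For $f\in\overline\Scal$, the function $f_\kappa$ is a component of $E_\kappa f$, so it is $H_\kappa$-invariant. It lies in $\Rcal_\kappa$, so it is supported on finitely many cosets of $H_\kappa$. Thus $f$ is a Boolean combination of cosets of the finitely many definable groups $H_\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:A}]
Part (1) is Corollary \ref{cor:linear}. Parts (2) and (3) follow from Theorem \ref{thm:B}, together with Proposition \ref{prop:grid} and the case $t=1$ of Proposition \ref{prop:product}.

For sharpness, note that $\mathcal A$ and $\mathcal B_1$ are stable, since distinct members share at most two points. We have $e_k(\mathcal A)=\Theta(k\log\log k)$ by Proposition \ref{prop:axis}. We have $e_k(\mathcal B_1)=\Theta(k\sqrt{\log k})$ by Theorem \ref{thm:C} and Proposition \ref{prop:upper}, which also covers $\mathcal B_1^c$ because the whole space is a polysphere. By (1), neither family is of coset type. As $\mathcal B_1$ consists of the translates of one ball, that ball is outside the coset ring.
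\end{proof}

\begin{question}
Is there a gap theorem for the translates of a stable subset of a nilpotent group, and how does the gap depend on the nilpotency class?
\end{question}

\section{Model-Theoretic Analogues of Theorem \ref{thm:A}}\label{sec:model}

A \emph{definable family} consists of the sets defined by the instances of one formula $\varphi(x;y)$, where $x$ and $y$ are tuples. Its numbers $d_k$ are unchanged in elementary extensions, so we may take $\mathcal G$ to be sufficiently saturated. A definable family on an interpretable set pulls back to one on a power of $G$ with the same $d_k$.

\begin{proof}[Proof of Theorem \ref{thm:D}]
The two cases are clearly exclusive. Assume that (2) fails.

\textit{Claim 1.} $\mathcal G$ is stable.

\textit{Proof of Claim 1.} Suppose that $\varphi(a_i,b_j)$ holds exactly when $i\le j$. Encode an integer rectangle $[i,i')\times[j,j')$ by the tuple $z=(a_i,a_{i'},a_j,a_{j'})$. The rectangle contains $(u,v)$ exactly when
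\[
\varphi(z_1,b_u)\wedge\neg\varphi(z_2,b_u)\wedge\varphi(z_3,b_v)\wedge\neg\varphi(z_4,b_v).
\]
By Fact \ref{fact:rect}, this formula defines a family with $d_k=\Omega(k\log k)$, which gives (2).\hfill$\blacksquare_{\textit{Claim }1}$

\textit{Claim 2.} Every interpretable abelian group $B$, with its induced structure, is $1$-based.

\textit{Proof of Claim 2.} Let $A\subseteq B^n$ be definable. Its translates form a stable family. Suppose that this family, or the family of complements, contains every Desargues configuration. Its $t$-fold products are definable, so Proposition \ref{prop:product} gives (2), a contradiction. By Proposition \ref{prop:coset}, $A$ is therefore a Boolean combination of cosets of definable subgroups. Apply Fact \ref{fact:HP}.\hfill$\blacksquare_{\textit{Claim }2}$

If $G$ is abelian, it is $1$-based by Claim 2. Suppose instead that it has finite Morley rank. Its connected component has a finite subnormal series of definable connected subgroups in which no factor has a proper non-trivial definable connected normal subgroup. By Reineke's theorem, each factor $H$ has an infinite definable connected abelian subgroup $B$. By Zilber's indecomposability theorem, $H$ is a product of finitely many conjugates of $B$ (see \cite{BN} for both results). So $G$ is analysable in these groups $B$, which are $1$-based by Claim 2. A type analysable in $1$-based types is $1$-based \cite{Wag}. Hence $\mathcal G$ is $1$-based in this case too.

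By Fact \ref{fact:HP}, a definable subset of $G^n\times G^m$ is now a Boolean combination of left cosets. The non-empty fibres of a left coset of $H\le G^n\times G^m$ are left cosets of the fixed group $\{g\in G^n:(g,1)\in H\}$. So Corollary \ref{cor:linear} applies to every definable family, and (1) holds.

For the last assertion, take $\mathcal G=(V;+,P)$, where $P$ is the set of singletons. Every family $\mathcal B_t$ is definable, so (2) holds by Theorem \ref{thm:C}.

\textit{Claim 3.} In this structure, every formula is equivalent to a Boolean combination of conditions $|\ell|=s$, where $\ell$ is a sum of variables and $s\ge0$ is an integer.

\textit{Proof of Claim 3.} In an elementary extension $V^*$, the set $P^*$ is linearly independent over $\mathbb F_2$. Let $V_0$ be its span. For $x\in V_0$ let $|x|$ be the number of elements of $P^*$ in its expansion, and otherwise put $|x|=\infty$. View two $n$-tuples as linear maps $\alpha,\alpha':\mathbb F_2^n\to V^*$, and suppose that $|\alpha(u)|=|\alpha'(u)|$ for all $u$. Then $V_0$ has the same preimage $N$ under both maps. By MacWilliams' theorem, a weight-preserving isomorphism of binary linear codes is induced by a permutation of coordinates. So some permutation of $P^*$ carries $\alpha|_N$ to $\alpha'|_N$. Both maps embed $\mathbb F_2^n/N$ in $V^*/V_0$, so this permutation extends to a linear automorphism of $V^*$ carrying $\alpha$ to $\alpha'$. The tuples thus have the same type, and the claim follows by compactness.\hfill$\blacksquare_{\textit{Claim }3}$

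Suppose that $\varphi(x;y)$ is a Boolean combination of conditions $|\ell_i(x)+\ell_i'(y)|=s_i$ for $i\in[r]$. Multiplying out, each instance of $\varphi$ is the preimage under $x\mapsto(\ell_i(x))_{i\in[r]}$ of a signed sum of at most $4^r$ polyspheres of weight at most $\sum_is_i$. Taking preimages does not increase $d_k$. By Proposition \ref{prop:upper}, the family defined by $\varphi$ has $d_k=o(k\log k)$.
\end{proof}

\appendix
\section{The Proof of Lemma \ref{lem:rich}}\label{app}

\begin{proof}
Let $C$ be any finite set of $N\ge2$ centres that are $a$-rich for $Z$. Regard the members of $C\cup Z$ as binary strings on a finite ordered set of coordinates. For $c\in C$ and a coordinate $i$, consider the members of $C$ which agree with $c$ before $i$. Let $\pi(c,i)$ be the fraction of them which also agree with $c$ at $i$. Then $\prod_i\pi(c,i)=1/N$.

The $a$ sets $c+z_j$ witnessing richness are disjoint, so the product of $\pi(c,i)$ over one of them is at least $\delta=N^{-1/a}$. We may therefore assign to $c$ an element $z\in Z$ such that $|c+z|\le t$ and $\pi(c,i)\ge\delta$ for every $i\in c+z$.

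Fix $z$. We recover a centre $c$ assigned to it by listing the elements of $c+z$ in increasing order. Suppose that some have been listed, and let $z'$ be $z$ with these coordinates flipped. If $i$ is the next element, then $c$ agrees with $z'$ before $i$ and differs from it at $i$. So $i$ has the following property, which depends only on $z'$: the set of members of $C$ agreeing with $z'$ before $i$ is non-empty, and at least a $\delta$ fraction of them differ from $z'$ at $i$.

If $j$ coordinates have this property, then $N(1-\delta)^{j-1}\ge1$, so $j\le1+\delta^{-1}\ln N$. Allowing also the option of ending the list, at most $(2+\delta^{-1}\ln N)^t$ centres are assigned to $z$. Hence
\[
N\le n\,(2+\ln N)^t\,N^{t/a}.
\]
Since $t/a\le1/4$, this gives $\log N=O_t(\log n)$. Substituting back, $\log(N/n)\le O_t((\log n)/a+\log\log n)$.
\end{proof}

\end{document}
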